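# A second-moment proof of asymptotic normality in spatial kNN-local linear partial linear regression, under corrected rate conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baouche, Benchikh, Fetitah and Guendouzi (2025) state a central limit theorem and a uniform rate for the kNN-local linear estimators of a spatial semi-functional partial linear model. Two examples show that their central limit theorem fails whenever its hypotheses are read consistently. We give a short proof of a corrected version. It requires $k/\sqrt n\to\infty$, an undersmoothing condition, and a Lipschitz kernel whose derivative has bounded variation. The exponents in the two rate conditions cannot be improved. The remainder terms are controlled by one variance inequality, without a uniform rate, truncation, blocking or exponential inequalities. We also prove a uniform almost complete rate for Lipschitz kernels, under a mixing exponent four times the original one. Kernels with a jump are not covered.

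**Mathematics Subject Classification (2020).** 62G08, 62G20, 62M40, 62R10

**Keywords.** Asymptotic normality, chaining, mixing random field, nearest neighbours, partial linear regression

## 1. Introduction

A semi-functional partial linear model explains a scalar response by a linear function of a vector and an unknown function of a curve. Robinson [12] estimated the linear part of such models by regressing one smoothing residual on another. Aneiros-Pérez and Vieu [2, 3] treated functional covariates, for independent and for mixing data. Ling et al. [10] used nearest-neighbour weights, Kedir et al. [9] combined these with local linear fitting, and Benallou et al. [5] studied kernel weights on a lattice. More recently, Bouka [8] considered purely nonparametric spatial kNN regression, with errors independent of the covariates.

Baouche et al. [4] consider kNN-local linear weights on a mixing random field. Let $n$ be the sample size, $\varphi$ the small-ball function, and $h=\varphi^{-1}(k/n)$. Their Theorem 3.1 asserts $\sqrt n$-normality under their assumptions (A1)–(A9) and

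$$k/\log n\to\infty,\qquad kh^\kappa/\log n\to0, \tag{1.1}$$

where $\kappa$ is not specified. Their argument combines the Cauchy–Schwarz inequality with a uniform rate, whose proof is omitted with a reference to Saadaoui et al. [13]. This bounds the cross terms by a quantity of order at least $n/\sqrt k$, whereas $o(\sqrt n)$ is needed.

**We do not prove the statement as printed, because it is false** (Section 4). We replace (1.1) by two conditions of the kind customary in [2, 10], and we show that neither can be dropped. We also restrict the kernel. The Epanechnikov, Parzen and triangular kernels named in [4] are covered, but the box kernel is not.

The simplification is to bound the smoothing error in a sum-of-squares norm over cells, instead of the supremum norm. Only variances are then needed. The ingredients are borrowed:

- the random-sign argument for summing variances is from Rio [11, Chapter 1];
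- the use of chaining for an estimated nuisance function follows the stochastic equicontinuity approach of Andrews [1];
- Fourier inversion of the kernel is used as in Bierens [6], here to separate the random radius from the noise.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the examples. The proofs are in the Appendix.

## 2. The model and the estimators

Let $(Y_i,X_i,Z_i)_{i\in\mathbb Z^N}$ be strictly stationary with values in $\mathbb R\times\mathbb R^p\times\mathcal S$. Here $\mathcal S$ carries a measurable semi-metric $d$, which is symmetric and satisfies the triangle inequality. Closed balls are written $B(z,r)$.

We observe the field on a rectangle $\mathcal I_{\mathbf n}$ with $n$ sites, whose sides tend to infinity and remain comparable. Sums over $i,j$ run over $\mathcal I_{\mathbf n}$. Sums over $\mathbf n$ run over all such rectangles, so $\sum_{\mathbf n}n^{-1}=\infty$ and $\sum_{\mathbf n}n^{-2}<\infty$.

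Write $\alpha_{\rm mix}(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$. We assume that the $\sigma$-fields generated by the field on finite sets $E,E'$ satisfy

$$\alpha_{\rm mix}(\mathcal B(E),\mathcal B(E'))\le C\min(\#E,\#E')\,\Phi(\operatorname{dist}(E,E')), \tag{2.1}$$

with $\Phi$ nonincreasing. The model is

$$Y_i=X_i^T\beta+g(Z_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i,Z_i)=0 .$$

Let $H(z)$ be the distance from $z$ to its $k$-th nearest sample point, where $k$ is deterministic and $k/n\to0$. Given a kernel $K$ and a measurable locating function $\varrho$, put $K_j=K(d(z,Z_j)/H(z))$ and $\varrho_j=\varrho(z,Z_j)$. The weights are

$$W_j(z)=\frac{\sum_i\varrho_i(\varrho_i-\varrho_j)K_iK_j}{\sum_{i,j'}\varrho_i(\varrho_i-\varrho_{j'})K_iK_{j'}} .$$

They sum to one. Write $Wv(z)=\sum_jW_j(z)v_j$ for an array $(v_j)$, and $Wf$ when $v_j=f(Z_j)$. With $\widetilde X_i=X_i-WX(Z_i)$ and $\widetilde Y_i=Y_i-WY(Z_i)$, the estimators are

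$$\widetilde\beta=\Big(\sum_i\widetilde X_i\widetilde X_i^T\Big)^{-1}\sum_i\widetilde X_i\widetilde Y_i,\qquad \widetilde g=WY-(WX)^T\widetilde\beta .$$

They are set to zero when undefined.

## 3. Hypotheses and results

Put $g_X(z)=\mathbb E(X\mid Z=z)$, $\theta_i=X_i-g_X(Z_i)$ and $R_i=\theta_i\varepsilon_i$. Also put

$$h=\varphi^{-1}(k/n),\qquad\delta=\sqrt{(\log n)/k}.$$

The letters $c,C$ denote positive constants that may change from line to line.

**Technical assumptions**

**(H1)** $\mathbb E|Y|^m+\mathbb E\|X\|^m<\infty$ and $\Phi(t)\le Ct^{-\gamma}$, for positive $m,\gamma$ with $4/m+2N/\gamma\le1$.

**(H2)** The function $\varphi$ is continuous and strictly increasing. For all $z\in\mathcal S$ and all small $r>0$,
$$0<c\varphi(r)\le P(Z\in B(z,r))\le C\varphi(r),\qquad\varphi(r)\le Cr.$$
The ratio $\varphi(r/2)/\varphi(r)$ has a limit as $r\to0$, written $2^{-D}$ with $D\in[0,\infty]$.

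**(H3)** The functions $g$ and $g_X$ are $\alpha$-Hölder, with $0<\alpha\le1$.

**(H4)** The kernel $K$ is nonnegative, is Lipschitz on $[0,\infty)$, vanishes on $[1,\infty)$, and has $K(0)>0$.

**(H5)** $c_1d\le|\varrho|\le c_2d$ with $c_1>0$, and $|\varrho(z,u)-\varrho(z',u)|\le Cd(z,z')$.

**(H6)** The matrices $\Sigma=\mathbb E\theta_0\theta_0^T$ and $\mathbf C=\sum_{i\in\mathbb Z^N}\mathbb ER_0R_i^T$ are positive definite.

The last assumption is used only for the uniform rate.

**(H7)** (i) $\mathbb E(|Y|^m+\|X\|^m\mid Z)\le C$.

(ii) For some $1<a<\gamma/N$, all $i\ne j$, all $z$ and all small $r$, we have $P(Z_i,Z_j\in B(z,r))\le C\varphi(r)^{1+1/a}$.

(iii) For some $\vartheta=\vartheta_{\mathbf n}>0$, both $\sum_{\mathbf n}n\vartheta^{-m}$ and $\sum_{\mathbf n}n(\vartheta\delta)^{\gamma/N}$ converge.

(iv) $kh^\kappa/\log n\to0$ for some $\kappa>0$.

We read [4] with the following conventions: its bandwidth is $h$, mixing concerns the whole triple, constants are uniform in $z$, and $\mathbf C$ is summed over the lattice.

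Then (H2), (H3), (H5) and (H6) are contained in its (A2), (A3), (A5) and (A9). A Hölder exponent above 1 may be lowered to 1, because (H2) makes $\mathcal S$ bounded. Assumption (H4) corresponds to the continuous case of (A4), and (H7) is contained in (A1), (A8) and (1.1).

Assumption (H1) also follows from the hypotheses of [4]. There $\sum_tt^\gamma\Phi(t)<\infty$, which gives the decay of $\Phi$. Moreover, both summands in (H7)(iii) are at most $1/n$ for infinitely many $\mathbf n$. For these, $n\ge k\ge n^{4/m+4N/\gamma}$.

**Theorem 3.1.** *Assume (H1)–(H6) and that $K'$ has bounded variation. Suppose that*

$$k/\sqrt n\to\infty,\qquad nh^{4s}\to0\ \text{ for some } s\in(0,\alpha). \tag{3.1}$$

*Then $\sqrt n(\widetilde\beta-\beta)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{-1}\mathbf C\Sigma^{-1})$.*

This theorem needs none of the following assumptions of [4]: the joint small-ball bound, the conditional moment bounds, the third part of (A5), (A7), and the series in (A8).

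We write $T_{\mathbf n}=O_{a.co.}(u_{\mathbf n})$ if $\sum_{\mathbf n}P(|T_{\mathbf n}|>Cu_{\mathbf n})<\infty$ for some $C$.

**Theorem 3.2.** *Assume (H1)–(H7) and the stronger decay $\Phi(t)\le Ct^{-4\gamma}$. Then*

$$\sup_{z\in\mathcal S}|\widetilde g(z)-g(z)|=O_{a.co.}(h^\alpha+\delta).$$

**Remark 3.3.** The rate in [4] is $h+\sqrt{(\log d_{\mathbf n})/k}$, where $d_{\mathbf n}$ balls of radius $O(n^{-1}\log n)$ cover $\mathcal S$. By (H2), $d_{\mathbf n}\ge cn/\log n$. So Theorem 3.2 gives that rate when $\alpha=1$. It also gives it when $\kappa\le2\alpha$, since then $h^\alpha=o(\delta)$. In general the exponent $\alpha$ cannot be removed.

## 4. Study of two examples

The first item of (A8) in [4] contains an undefined scalar, which we call $\beta_0$. It reads $\sqrt k\,(k/n)^{1/\beta_0-1}/\vartheta\to0$. If $\beta_0\ge1$, this contradicts (H7)(iii), which forces $\vartheta/\sqrt k\to0$, and the theorems of [4] are vacuous. We therefore fix any $\beta_0\in(0,1)$.

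In both examples $N=p=1$, $\beta=0$, and $Z_i$ is uniform on $\mathcal S=(0,1)$. We take

$$d(z,u)=|z-u|,\quad\varrho(z,u)=z-u,\quad K(t)=(1-t)_+,\quad\varphi(r)=r,\quad k=\lfloor n^\tau\rfloor .$$

Let $\sigma_i,\sigma_i'$ be independent symmetric signs, independent of all other variables.

**Example 1 (too few neighbours).** Let $0<\tau<1/2$. Choose $a\ge4$ so large that $(1-\tau)(1-1/a)>1/2$ and $4/(a+1)<\tau$. Take mutually independent uniform variables $U_i$, fair bits $J_i$, and variables $T_i$ with $P(T_i\le t)=t^{1/a}$ on $[0,1]$. Set

$$Z_i=\begin{cases}U_i,&J_i=0,\\U_{i+1}+T_i \bmod 1,&J_i=1,\end{cases}\qquad X_i=\sigma_i,\qquad Y_i=\sigma_{i+1}.$$

**Example 2 (too much bias).** Let $0<\alpha<1$ and $1/2<\tau<1$, with $4\alpha(1-\tau)<1$. Take independent $Z_i$ and the $\alpha$-Hölder Weierstrass function $f(z)=\sum_{l\ge1}2^{-l\alpha}\cos(2^{l+1}\pi z)$. Set $X_i=f(Z_i)+\sigma_i$ and $Y_i=f(Z_i)+\sigma_i'$.

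**Proposition 4.1.** *Both examples satisfy (A1)–(A9) and the mixing conditions of [4]. They satisfy (1.1) whenever $\kappa\ge\tau/(1-\tau)$. In both, $\sqrt n\,|\widetilde\beta-\beta|\to\infty$ in probability. In Example 2, moreover, $\sup|\widetilde g-g|\ge ch^\alpha$ with probability tending to one, while $h+\delta=o(h^\alpha)$.*

Thus, for every $\kappa>0$, Example 1 with small $\tau$ contradicts Theorem 3.1 of [4]. Example 1 satisfies the second condition of (3.1), with $\alpha=1$, and Example 2 satisfies the first. So neither condition can be dropped, and neither exponent can be improved.

## 5. Conclusion

Under (3.1), and for the stated kernels, asymptotic normality reduces to the ordinary central limit theorem by variance bounds alone. We have not shown that the kernel restrictions, or the factor 4 in Theorem 3.2, are necessary. Boundary cases of (3.1), such as $k\asymp\sqrt n$, are also left open.

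## APPENDIX: Proofs

Throughout, $n$ is large. Theorem 3.1 uses two classical results.

**Davydov's inequality** [11, Chapter 1]. For $r>2$,
$$|\operatorname{Cov}(U,V)|\le C\,\alpha_{\rm mix}(\sigma(U),\sigma(V))^{1-2/r}\,\|U\|_r\|V\|_r .$$

**Bolthausen's theorem** ([7], specialised to rectangles). Let $(U_i)$ be a centred stationary real field satisfying (2.1) with $\Phi(t)\le Ct^{-\gamma}$. Suppose $\mathbb E|U_0|^r<\infty$ and $\gamma(1-2/r)>N$ for some $r>2$. Then $v=\sum_{i\in\mathbb Z^N}\mathbb EU_0U_i$ converges absolutely. If $v>0$, then $n^{-1/2}\sum_iU_i\to\mathcal N(0,v)$ in law.

### Proof of Theorem 3.1

Put $\Delta_0=g-Wg-W\varepsilon$ and $\Delta_X=g_X-Wg_X-W\theta$. Then $\widetilde X_i=\theta_i+\Delta_X(Z_i)$, and

$$\widetilde\beta-\beta=\Big(\sum_i\widetilde X_i\widetilde X_i^T\Big)^{-1}\sum_i\big(\theta_i+\Delta_X(Z_i)\big)\big(\varepsilon_i+\Delta_0(Z_i)\big). \tag{5.1}$$

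Below, $\xi$ and $\zeta$ each denote $\varepsilon$ or a coordinate of $\theta$. We write $\Delta=f-Wf-W\zeta$ for $\Delta_0$ or a coordinate of $\Delta_X$.

By (H2), $\log\varphi(r)/\log r\to D$ as $r\to0$: take Cesàro means along $r=2^{-l}$ and use monotonicity. The bound $\varphi(r)\le Cr$ gives $D\ge1$. By (3.1), $\varphi(h)=k/n\ge n^{-1/2}\ge h^{2s}$, so $D\le2s$. Lowering $\alpha$ slightly if it equals 1, we may assume in this proof that

$$s<\alpha<1,\qquad D<2\alpha. \tag{5.2}$$

Let $\mathcal M(r)$ be a maximal subset of $\mathcal S$ with mutual distances greater than $r$. The $r$-balls around its points cover $\mathcal S$, and the $r/2$-balls are disjoint. Since $D<\infty$, comparing probabilities gives, for small $r\le r'$,

$$\#\mathcal M(r)\le C/\varphi(r),\qquad\#\big(\mathcal M(r)\cap B(u,r')\big)\le C\varphi(r')/\varphi(r). \tag{5.3}$$

**Lemma 5.1.** *Assume (H1). If finitely many deterministic functions $f_\nu$ satisfy $\sum_\nu f_\nu^2\le M$ on $\mathcal S$, then*
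$$\sum_\nu\operatorname{Var}\Big(\sum_i\xi_if_\nu(Z_i)\Big)\le CMn.$$
*The same holds with $\xi_i\equiv1$.*

*Proof.* Let $f_\sigma=\sum_\nu\sigma_\nu f_\nu$, with independent symmetric signs $\sigma_\nu$. The left side is the average over $\sigma$ of $\operatorname{Var}\sum_i\xi_if_\sigma(Z_i)$. Since $\gamma>2N$, Davydov's inequality with $r=4$ bounds this variance by $Cn(\mathbb E\xi^4f_\sigma(Z)^4)^{1/2}$. Now use Jensen's inequality and $\mathbb E_\sigma f_\sigma^4\le3M^2$. ∎

For $e=0,1,2$, put $\psi_e(z,r,u)=K(d(z,u)/r)\,(\varrho(z,u)/h)^e$. If $r/h$ and $r'/h$ lie in a fixed compact subset of $(0,\infty)$, then (H4) and (H5) give

$$|\psi_e|\le C,\qquad|\psi_e(z,r,u)-\psi_e(z',r',u)|\le C\,\frac{d(z,z')+|r-r'|}h. \tag{5.4}$$

**Lemma 5.2.** *Assume (H1)–(H5) and $D<\infty$. There are constants $0<t_2<t_1$, with $t_1\ge1$, and an event $\Omega$ with $P(\Omega^c)\le Cn/k^2$, on which the following hold for all $z,z'$.*

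*(i) $t_2h\le H(z)\le t_1h$, and $B(z,t_1h)$ contains at most $Ck$ sample points.*

*(ii) $W_j(z)=k^{-1}\sum_{e=0}^1b_e(z)\psi_e(z,H(z),Z_j)$, where $|b_e|\le C$ and $b_e$ is $C/h$-Lipschitz.*

*(iii) $|f-Wf|\le Ch^\alpha$. If $d(z,z')\le2h$, then $|Wf(z)-Wf(z')|\le Ch^{\alpha-1}d(z,z')$.*

*Proof.* Fix $t\in2^{\mathbb Z}$. Let $\Omega_t$ be the event that each ball $B(x,th/2)$ and $B(x,2th)$, for $x\in\mathcal M(th/2)$, contains between half and twice its expected number of sample points. These expectations are of order $k$, and the balls have bounded overlap by (5.3). Chebyshev's inequality and Lemma 5.1 give $P(\Omega_t^c)\le C_tn/k^2$.

Every ball $B(z,th)$ lies between two such concentric balls, and $n\varphi(th)/k\to t^D$. Hence, on $\Omega_t$,

$$A^{-1}t^Dk\le\#\{j:Z_j\in B(z,th)\}\le At^Dk\quad\text{for all }z,$$

with $A\ge1$ independent of $t$. Choose dyadic numbers $t_1>\dots>t_5$ in turn so that

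$$t_1^D\ge A,\quad At_2^D<1,\quad K\ge\tfrac12K(0)\text{ on }[0,t_3/t_2],\quad2A^2t_4^D\le t_3^D,\quad2c_2t_5\le c_1t_4 .$$

Let $\Omega$ be the intersection of the five corresponding events. The first two choices give (i).

Put $\mu_e(z)=k^{-1}\sum_j\psi_e(z,H(z),Z_j)$. The function $H$ is 1-Lipschitz by the triangle inequality, and fewer than $k$ of the $K_j$ are nonzero. By (5.4), $\mu_e$ is bounded and $C/h$-Lipschitz. Furthermore,

$$\mu_0\mu_2-\mu_1^2=\frac1{2k^2h^2}\sum_{i,j}K_iK_j(\varrho_i-\varrho_j)^2\ge c .$$

Indeed, at least $ck^2$ pairs have $t_4h<d(z,Z_i)\le t_3h$ and $d(z,Z_j)\le t_5h$. For these, $K_iK_j\ge K(0)^2/4$ and $|\varrho_i-\varrho_j|\ge c_1t_4h/2$. So (ii) holds with $(b_0,b_1)=(\mu_2,-\mu_1)/(\mu_0\mu_2-\mu_1^2)$.

It follows that $|W_j|\le C/k$ and that $W_j$ is $C/(kh)$-Lipschitz. Part (iii) now follows from

$$Wf(z)-f(z)=\sum_jW_j(z)\big(f(Z_j)-f(z)\big),$$
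$$Wf(z)-Wf(z')=\sum_j\big(W_j(z)-W_j(z')\big)\big(f(Z_j)-f(z)\big),$$

since each sum has at most $2k$ nonzero terms, all with $d(z,Z_j)\le Ch$. ∎

**Lemma 5.3.** *Under the hypotheses of Theorem 3.1 and (5.2), put $\eta^2=\frac nk\big(h^{2\alpha}+\frac1k\big)$. Then*

$$\sum_i\xi_i\Delta(Z_i)=O_P(\eta\sqrt n),\qquad\sum_i\Delta(Z_i)^2=O_P(k\eta^2).$$

*Proof. Step 1: reduction to one norm.* For $l\ge0$, let $\pi_lz$ be the point of $\mathcal M(2^{-l}h)$ nearest to $z$, with ties broken in a fixed order. For $l\ge1$, partition $\mathcal S$ into cells $Q$ according to the value $(x_Q,y_Q)$ of $(\pi_lz,\pi_{l-1}z)$. For $l=0$, use only $x_Q=\pi_0z$. Call these deterministic partitions $\mathcal P_l$.

For a random function $F$, set $F_Q=F(x_Q)-F(y_Q)$, or $F_Q=F(x_Q)$ when $l=0$. Define

$$\|F\|_{(l)}^2=\mathbb E\Big[1_\Omega\sum_{Q\in\mathcal P_l}F_Q^2\Big].$$

On $\Omega$ the function $\Delta$ is continuous, so $\Delta=\sum_l\sum_{Q\in\mathcal P_l}\Delta_Q1_Q$.

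The sums $S_Q=\sum_i\xi_i1_Q(Z_i)$ are centred, so Lemma 5.1 gives $\sum_{Q\in\mathcal P_l}\mathbb ES_Q^2\le Cn$. Also, on $\Omega$ each cell contains at most $Ck$ sample points. The Cauchy–Schwarz and triangle inequalities therefore give

$$\mathbb E\,1_\Omega\Big|\sum_i\xi_i\Delta(Z_i)\Big|\le C\sqrt n\sum_l\|\Delta\|_{(l)},\qquad\mathbb E\,1_\Omega\Big(\sum_i\Delta(Z_i)^2\Big)^{1/2}\le C\sqrt k\sum_l\|\Delta\|_{(l)}.$$

No independence between $\Delta$ and $\xi$ is needed here.

Put $\lambda_l=\varphi(h)/\varphi(2^{-l}h)$ and fix $D'\in(D,2\alpha)$. For large $n$, (H2) gives $\lambda_l\le2^{lD'}$ for all $l$. Since $P(\Omega)\to1$, it suffices to prove that, uniformly in $l$,

$$\|\Delta\|_{(l)}\le C\eta\,2^{-l\alpha}\sqrt{\lambda_l}. \tag{5.5}$$

We have $d(x_Q,y_Q)\le3\cdot2^{-l}h$. By (5.3), each net point equals $x_Q$ for boundedly many cells of $\mathcal P_l$. Hence $\#\mathcal P_l\le C\lambda_ln/k$. Likewise, for fixed $T$ and any $u$, at most $C\lambda_l$ cells have $d(x_Q,u)\le Th$.

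*Step 2: the bias.* By (H3) and Lemma 5.2(iii), $|(f-Wf)_Q|\le C(2^{-l}h)^\alpha$ on $\Omega$. Thus

$$\|f-Wf\|_{(l)}\le C2^{-l\alpha}h^\alpha\sqrt{\lambda_ln/k}.$$

*Step 3: the noise.* Write $w=1+|\omega|$. The functions $K(|t|)$ and $tK(|t|)$ have compact support, and their second derivatives are finite measures. Therefore

$$K(|t|)=\int_{\mathbb R}\widehat K(\omega)\cos(\omega t)\,d\omega,\qquad|\widehat K(\omega)|+|\widehat K'(\omega)|\le Cw^{-2}.$$

Fix a Lipschitz function $\chi$ equal to 1 on $[0,t_1]$ and to 0 beyond $2t_1$. With $\rho(z)=H(z)/h$, define

$$b_{e,\omega}(z)=b_e(z)\rho(z)\widehat K(\rho(z)\omega),\qquad\chi_{e,\omega}(z,u)=\chi\Big(\frac{d(z,u)}h\Big)\cos\Big(\frac{\omega d(z,u)}h\Big)\Big(\frac{\varrho(z,u)}h\Big)^e .$$

Lemma 5.2(ii) and a change of variable give, on $\Omega$,

$$W\zeta=\frac1k\sum_{e=0}^1\int_{\mathbb R} b_{e,\omega}G_{e,\omega}\,d\omega,\qquad G_{e,\omega}(z)=\sum_j\zeta_j\chi_{e,\omega}(z,Z_j).$$

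The random radius now appears only in $b_{e,\omega}$, while $\chi_{e,\omega}$ is deterministic.

Write $b=b_{e,\omega}$ and $G=G_{e,\omega}$. Both $w^2b$ and $\chi_{e,\omega}(\cdot,u)$ are bounded by $C$ and are $Cw/h$-Lipschitz. Their increments at level $l$ are therefore at most $C\min(1,w2^{-l})\le C(w2^{-l})^\alpha$.

For each $u$, the function $\chi_{e,\omega}(\cdot,u)$ vanishes at $x_Q$ and $y_Q$ for all but $C\lambda_l$ cells. Since $G$ is centred, Lemma 5.1 yields

$$\sum_{Q\in\mathcal P_l}\mathbb EG(x_Q)^2\le Cn\lambda_l,\qquad\sum_{Q\in\mathcal P_l}\mathbb EG_Q^2\le Cn\lambda_l(w2^{-l})^{2\alpha}.$$

Now $(bG)_Q=b_QG(x_Q)+b(y_Q)G_Q$, where the second term is absent for $l=0$. Hence $\|bG\|_{(l)}\le Cw^{\alpha-2}2^{-l\alpha}\sqrt{n\lambda_l}$. This is integrable in $\omega$ because $\alpha<1$. Minkowski's inequality gives

$$\|W\zeta\|_{(l)}\le C2^{-l\alpha}\sqrt{n\lambda_l}\,/k .$$

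Together with Step 2, this proves (5.5). ∎

*End of the proof.* By (3.1), $k\eta^2=nh^{2\alpha}+n/k=o(\sqrt n)$, and so $\eta\to0$. By Lemma 5.3 and Cauchy–Schwarz, the last sum in (5.1) equals $\sum_iR_i+o_P(\sqrt n)$.

The variables $\theta_i\theta_i^T$ and $R_i$ have moments of order $m/2>2$, and $\gamma(1-4/m)\ge2N$ by (H1). Davydov's inequality gives $n^{-1}\sum_i\theta_i\theta_i^T\to\Sigma$ in probability. Lemma 5.3 then gives $n^{-1}\sum_i\widetilde X_i\widetilde X_i^T\to\Sigma$. Bolthausen's theorem and the Cramér–Wold device give $n^{-1/2}\sum_iR_i\to\mathcal N(0,\mathbf C)$. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 3.2

We use two further classical results.

**Rio's coupling** [11, Lemma 5.2]. Let $T$ be a bounded real variable and $\mathcal A$ a $\sigma$-field. Using $\mathcal A$, $T$ and an auxiliary independent uniform variable, one can construct a copy $T^*$ of $T$ that is independent of $\mathcal A$ and satisfies $\mathbb E|T-T^*|\le4\|T\|_\infty\alpha_{\rm mix}(\mathcal A,\sigma(T))$.

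**Bernstein's inequality.** Consider independent centred variables bounded by $M$, with total variance $V$. Their sum exceeds $C(\sqrt{Vx}+Mx)$ in modulus with probability at most $2e^{-x}$.

**Lemma 5.4.** *Let $U_i=U(Y_i,X_i,Z_i)$ satisfy $|U_i|\le M$ and $\operatorname{Var}\sum_{i\in E}U_i\le v\,\#E$ for all finite $E$. For every integer $q\ge1$, with probability at least $1-Cn^{-5}-Cn\Phi(q)$,*
$$\Big|\sum_i(U_i-\mathbb EU_i)\Big|\le C\big(\sqrt{nv\log n}+Mq^N\log n\big).$$

*Proof.* Cut $\mathcal I_{\mathbf n}$ along a grid of cubes of side $q$, and colour the blocks by parity with $2^N$ colours. Blocks of one colour are at distance at least $q$.

Within each colour, couple the centred block sums successively, with $\mathcal A$ generated by the earlier sums and the earlier auxiliary variables. The auxiliary variables do not increase the mixing coefficient, which is at most $Cq^N\Phi(q)$. We obtain independent copies with total $L^1$ error at most $CnMq^N\Phi(q)$.

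By Markov's inequality, the total error exceeds $Mq^N$ with probability at most $Cn\Phi(q)$. Apply Bernstein's inequality to the copies, with $x=5\log n$. ∎

By (H7)(iii), $\vartheta^m\ge n$ and $\vartheta\delta\le1$, so $k\ge\vartheta^2\log n\ge n^{2/m}$. Then (H7)(iv) gives $h^{\kappa m}\le1/n\le\varphi(h)$. Hence $D<\infty$, and Lemma 5.2 applies.

Put $q=\lceil(\vartheta\delta)^{-1/N}\rceil$ and $\bar\zeta=\zeta1_{\{|\zeta|\le\vartheta\}}$. Outside an event of probability $Cn\vartheta^{-m}$, truncation changes no observation. We apply Lemma 5.4 to the following variables:

- (a) the indicators of the balls defining $\Omega$;
- (b) $\bar\zeta\psi_e(x,r,Z)$ and $|\bar\zeta|1_{B(x,2t_1h)}(Z)$, for $x\in\mathcal M(h^2)$ and $r$ in an $h^2$-grid of $[t_2h,t_1h]$;
- (c) the products $\bar\xi\bar\zeta$.

Their number is at most $h^{-2D-1+o(1)}\le(n/k)^{3+o(1)}\le n^3$. The total exceptional probability is thus at most

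$$Cn\vartheta^{-m}+Cn^{-2}+C\big[n(\vartheta\delta)^{\gamma/N}\big]^4,$$

which is summable. We work outside this exceptional event.

Write $\phi=k/n$. In cases (a) and (b), $\mathbb E|U|+\mathbb EU^4\le C\phi$. Hölder's inequality with (H7)(ii), and Davydov's inequality, give for $i\ne j$

$$|\operatorname{Cov}(U_i,U_j)|\le C\min\big(\phi^{1+1/(2a)},\ \phi^{1/2}|i-j|^{-2\gamma}\big).$$

Splitting the sum at $|i-j|^N=\phi^{-1/(2a)}$ and using $\gamma/N>a>1$, we may take $v=C\phi$. With $M=C\vartheta$, the deviations in Lemma 5.4 are at most $Ck\delta=o(k)$. In particular, $\Omega$ holds.

Since $\mathbb E(\zeta\mid Z)=0$, we have $|\mathbb E\bar\zeta\psi_e|\le C\phi\vartheta^{1-m}\le C\phi\vartheta/n\le C\phi\delta$. So at every grid point,

$$\Big|\sum_j\zeta_j\psi_e(x,r,Z_j)\Big|\le Ck\delta,\qquad\sum_j|\zeta_j|1_{B(x,2t_1h)}(Z_j)\le Ck .$$

By (5.4), replacing $(z,H(z))$ by a nearest grid point changes the first sum by at most $Chk$. Lemma 5.2 now gives $\sup|\Delta|\le C(h^\alpha+\delta)$.

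In case (c), take $M=\vartheta^2$. Davydov's inequality with $r=m/2$ allows $v=C$. Truncation changes the mean by at most $C\vartheta^{2-m}\le C\phi$, and $Mq^N\log n\le Ck$. Therefore

$$\Big|n^{-1}\sum_i\xi_i\zeta_i-\mathbb E\xi\zeta\Big|\le C(\delta+\phi)\le C(\delta+h).$$

Inserting these bounds in (5.1), with Cauchy–Schwarz and $\mathbb ER_0=0$, gives $\|\widetilde\beta-\beta\|\le C(h^\alpha+\delta)$. The theorem follows from

$$\widetilde g-g=-\Delta_0-(g_X-\Delta_X)^T(\widetilde\beta-\beta),$$

since $g_X$ is bounded. ∎

### Proof of Proposition 4.1

*The hypotheses.* Both processes are bounded and 1-dependent, so $m$ and $\gamma$ can be taken as large as needed. In both, $\Sigma=\mathbf C=1$.

In Example 1, $Z_i=Z_{i+1}+T_i\bmod1$ when $(J_i,J_{i+1})=(1,0)$. Given any other value of these bits, $Z_i$ and $Z_{i+1}$ are independent and uniform. This gives the joint small-ball bound $Cr^{1+1/a}$ of (A1). In Example 2 that bound holds for every $a>1$.

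Assumption (A2)(iv) holds once $4/(a+1)<\tau$. For each $z\in(0,1)$, the integral of $\varrho$ over a small ball around $z$ is zero, which gives the third part of (A5). For (A7), take $d_n=n$. For (A8), take $\vartheta=n^{\tau/2-\epsilon}$ with $\epsilon$ small, and then $m$ and $\gamma$ large. The remaining assumptions and (1.1) are immediate.

*Common estimates.* Apply Bernstein's inequality to the even and odd indices separately, with a union bound over intervals whose endpoints lie in $n^{-1}\mathbb Z$. For fixed $T$, with probability tending to one, every interval $I\subset(0,1)$ of length at most $Th$ contains $n|I|+o(k)$ sample points, uniformly. We work on this event, which implies $\Omega$ when $T$ is large.

The matrix $\mathbf W=(W_j(Z_i))_{i,j}$ has entries $O(1/k)$, with $O(k)$ nonzero entries in each row and column. So its operator norm is bounded, and $\sum_{i,j}\mathbf W_{ij}^2=O(n/k)$. With $\mathbf A=(\mathbf I-\mathbf W)^T(\mathbf I-\mathbf W)$, we have

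$$\widetilde\beta=\frac{X^T\mathbf AY}{X^T\mathbf AX},\qquad X^T\mathbf AX=n(1+o_P(1)).$$

The second relation holds because $\|(\mathbf I-\mathbf W)X-\sigma\|=o_P(\sqrt n)$.

*Example 1.* Given the $Z_i$, the numerator $\sum_{i,j}\mathbf A_{ij}\sigma_i\sigma_{j+1}$ has mean $\sum_{j<n}\mathbf A_{j+1,j}$. Its variance is at most $2\sum_{i,j}\mathbf A_{ij}^2=O(n)$. Off-diagonal entries of $\mathbf A$ are $O(1/k)$. So the $O(k)$ indices with $Z_j$ within $5t_1h$ of the boundary contribute $O(1)$ to the mean.

At distance at least $h$ from the boundary, the interval counts give, uniformly, $H/h\to1/2$, $\mu_0\to1/2$ and $\mu_1\to0$. Hence

$$kW_j(z)=L\big((z-Z_j)/h\big)+o(1),\qquad L(t)=2(1-2|t|)_+ .$$

For the remaining indices, with $t=(Z_{j+1}-Z_j)/h$, it follows that

$$k\mathbf A_{j+1,j}=(L*L-2L)(t)+o(1)\le\Lambda(t)+o(1),\qquad\Lambda=2\cdot1_{[-1,1]}-2L .$$

Both $\mathbf A_{j+1,j}$ and $\Lambda(t)$ vanish unless $|t|\le2t_1$, which happens for $O_P(nh^{1/a})$ indices. Since $a\ge4$,

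$$\mathbb E\Lambda\Big(\frac{Z_1-Z_0}h\Big)=\frac{h^{1/a}}4\Big(2-2^{2-1/a}\frac a{a+1}\Big)+O(h)\le-ch^{1/a}.$$

The sum of these 2-dependent variables has variance $O(nh^{1/a})$. By Chebyshev's inequality, with probability tending to one,

$$\sum_{j<n}\mathbf A_{j+1,j}\le-c\,nh^{1/a}/k\le-c\,n^{(1-\tau)(1-1/a)}.$$

The exponent exceeds $1/2$, so $\sqrt n\,\widetilde\beta\to-\infty$ in probability.

*Example 2.* Put $F=f-Wf$. By Lemma 5.2(iii), $|F|\le Ch^\alpha$ and $Wf$ is $Ch^{\alpha-1}$-Lipschitz. Integration by parts gives

$$\int_0^1F(z)\cos(2^{l+1}\pi z)\,dz\ge\tfrac12\,2^{-l\alpha}-Ch^{\alpha-1}2^{-l}.$$

Choosing $2^{-l}$ comparable to a small fixed multiple of $h$ yields $\int F^2\ge ch^{2\alpha}$.

On an interval of length $\epsilon h$, the oscillation of $F^2$ is at most $C\epsilon^\alpha h^{2\alpha}$. Taking $\epsilon$ small and using the interval counts, we get $\sum_iF(Z_i)^2\asymp nh^{2\alpha}$.

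Given the $Z_i$, this sum is the mean of the numerator, whose variance is $O(n)$. Since $nh^{4\alpha}\to\infty$, we have $\widetilde\beta\asymp h^{2\alpha}$ with probability tending to one. Thus $\sqrt n\,\widetilde\beta\to\infty$ in probability.

Finally, $\widetilde g-g=-F+W\sigma'-\widetilde\beta\,WX$. The last two terms have $L^2(0,1)$ norms $O_P(k^{-1/2})$ and $O_P(h^{2\alpha})$. Since $\tau>1/2$, we have $\delta=o(n^{-1/4})=o(h^\alpha)$, so both norms are $o_P(h^\alpha)$. Hence $\sup|\widetilde g-g|\ge ch^\alpha$ with probability tending to one, while $h+\delta=o(h^\alpha)$. ∎
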